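\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\one}{\mathbf{1}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pa}{\mathrm{par}}
\newcommand{\inp}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\act}[1]{\textsf{#1}}

\begin{document}

\title{Simplex Strategy Iteration Is Strongly Polynomial per Counterstrategy on Deterministic Games,\\ and Exponential with Twelve Random Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The simplex method with Dantzig's rule solves deterministic Markov decision processes (MDPs) in strongly polynomial time for every discount factor. We study how far this survives when an opponent or chance is added. On every deterministic two-player turn-based game, we prove that the simplex strategy iteration of Jia, Wen and Ye meets each counterstrategy of the opponent only polynomially many times, independently of the rewards and the discount factor. The length of a run therefore equals the number of distinct counterstrategies in it, up to a polynomial factor. In particular, the algorithm is strongly polynomial against an opponent with logarithmically many binary decisions, and it remains so with logarithmically many fair coins. Biased coins behave differently. We construct MDPs in which all but twelve actions are deterministic and Dantzig's rule makes exponentially many pivots. Deciding whether it visits a given policy is PSPACE-complete on such MDPs.
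\end{abstract}

\section{Introduction}
In a discounted two-player turn-based stochastic game (2-TBSG) \cite{shapley}, each state belongs to one of two players. The owner chooses an action, which yields a reward and a distribution for the next state. Player 1 maximizes the discounted sum of rewards and player 2 minimizes it. If player 2 has no choices, the game is a Markov decision process (MDP). We write $l$ for the number of states, $m$ for the number of actions and $\gamma$ for the discount factor.

Ye \cite{ye} proved that the simplex method with Dantzig's rule is strongly polynomial on MDPs when $\gamma$ is fixed, and Hansen, Miltersen and Zwick \cite{hmz} proved the same for strategy iteration on 2-TBSGs. For deterministic MDPs, Post and Ye \cite{postye} removed the dependence on $\gamma$: Dantzig's rule needs $\cO(m^2l^3\log^2 l)$ pivots. This bound was sharpened in \cite{hkz}. Scherrer \cite{scherrer} extended it to MDPs whose transient states are left quickly and whose recurrent states are visited often. On general MDPs, Dantzig's rule is exponential and its behavior is PSPACE-complete to predict \cite{fs,dm}. The number of random actions in those constructions grows with the instance.

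Jia, Wen and Ye \cite{jwy} introduced the simplex strategy iteration as a way to carry the theorem of Post and Ye over to games. Player 1 makes one Dantzig pivot, and player 2 replies with an optimal counterstrategy. They proved a bound of $\cO\big(\frac{ml}{1-\gamma}\log\frac{l}{1-\gamma}\big)$ iterations and left open a bound independent of $\gamma$ for deterministic games. Mei, Sun and Ye \cite{msy} obtained one for forward games, where each strongly connected component belongs to a single player. Mei \cite{mei} and Qiao and Yao \cite{qy} then showed that the algorithm is exponential on deterministic games in general. The latter paper also gives polynomial bounds under restrictions on the components and on the height of the graph they form. None of these positive results covers a strongly connected game in which player 2 has a single binary decision.

Other algorithms are known for deterministic games and for games with few random positions \cite{gh,lxf}. Our subject is the pivot rule itself. We ask how much opposition, and how much randomness, the theorem of Post and Ye can tolerate.

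Our first result answers the question about the opponent, instance by instance. Suppose that a run on a deterministic game has $T$ iterations and contains $R$ distinct counterstrategies. Theorem \ref{thm:upper} gives
\[
R-1\ \le\ T\ \le\ R\cdot\cO(m^2l^7\log^2m).
\]
Counterstrategies need only be distinguished at states that share a strongly connected component with a decision of player 1. Deterministic MDPs and forward games are then both instances of the case $R=1$, although our polynomial is larger than that of \cite{postye}. Together with the lower bound of \cite{qy}, it follows that $j$ binary decisions of the opponent cost a factor $2^{\Theta(j)}$ in the worst case, up to polynomial factors. The theorem extends to every 2-TBSG. With $k$ random actions and smallest positive transition probability $p$, the bound is $R\cdot(m/p^k)^{\cO(1)}$.

The proof uses the distinction between paths and cycles from \cite{postye,scherrer}, and it combines the two players' strategies from different iterations, as in \cite{hmz,jwy}. Those analyses finish by eliminating an action. In a game this step loses a factor depending on $1-\gamma$, because the reduced costs of the two players can cancel on a cycle. We replace it with a counting argument, based on a lemma of Goemans that Radzik \cite{radzik} used to analyze Newton's method.

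Our second result answers the question about chance. Since a constant number of opposing states is harmless, one might expect the same of a constant number of random actions, whatever their probabilities. Theorem \ref{thm:lower} shows that this is false even without an opponent. Dantzig's rule can take $2^{\Omega(l)}$ pivots on an MDP in which twelve actions have two successors and all others have one. Theorem \ref{thm:pspace} shows that the path problem of \cite{apr} is PSPACE-complete on these MDPs. As in \cite{fs,dm}, we use self-loops to scale reduced costs, and as in \cite{fs}, copies of a circuit take turns reading one another. The new feature is that the circuits are entirely deterministic. They compute through the order in which Dantzig's rule rebuilds a tree.

Section \ref{sec:pre} fixes notation. Section \ref{sec:geo} bounds the length of geometrically converging sequences of strategies, and Section \ref{sec:upper} derives the upper bound. Section \ref{sec:lower} contains the lower bound and the hardness result.

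\section{Preliminaries}\label{sec:pre}
We follow the notation of \cite{jwy}. A 2-TBSG has states $\mathcal S=\mathcal S_1\cup\mathcal S_2$, actions $\mathcal A=\mathcal A_1\cup\mathcal A_2$, a stochastic matrix $P\in\mathbb R^{m\times l}$, rewards $r\in\mathbb R^m$ and a discount factor $\gamma\in(0,1)$. The actions available at $s$ form the set $\mathcal A_s$, and we assume $m\ge2$. A strategy $\pi=(\pi_1,\pi_2)$ selects one action at each state. The corresponding rows of $P$ and $r$ form $P_\pi$ and $r_\pi$. In an MDP we also call a strategy a policy.

\begin{definition}
The \emph{value}, the \emph{reduced costs} and the \emph{flux} of $\pi$ are
\[
v^\pi=(I-\gamma P_\pi)^{-1}r_\pi,\qquad
r^\pi_a=r_a+\gamma P_av^\pi-v^\pi(s)\quad(a\in\mathcal A_s),\qquad
x^\pi=(I-\gamma P_\pi)^{-T}\one.
\]
We call $\pi_2$ an \emph{optimal counterstrategy} against $\pi_1$ if $v^{\pi_1,\pi_2}\le v^{\pi_1,\pi_2'}$ for all $\pi_2'$. The definition for player 1 has the inequality reversed. A strategy is an \emph{equilibrium} if each of its parts is an optimal counterstrategy against the other.
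\end{definition}

Optimal counterstrategies and equilibria exist, and all equilibria $\pi^*$ have the same value $v^*$ \cite{shapley}. The actions of $\pi$ have reduced cost zero under $\pi$. We also use the following standard facts.

\begin{lemma}[\cite{hmz,jwy}]\label{lem:basic}
Let $\pi$ and $\eta$ be strategies.
\begin{enumerate}
\item $x^\eta\ge\one$ and $\one^Tx^\eta=l/(1-\gamma)$.
\item $v^\eta-v^\pi=(I-\gamma P_\eta)^{-1}(r^\pi)_\eta$, and hence $\one^T(v^\eta-v^\pi)=(x^\eta)^T(r^\pi)_\eta$.
\item $\pi_2$ is an optimal counterstrategy against $\pi_1$ if and only if $r^\pi\ge0$ on $\mathcal A_2$. The strategy $\pi$ is an equilibrium if and only if, in addition, $r^\pi\le0$ on $\mathcal A_1$.
\end{enumerate}
\end{lemma}

The \emph{simplex strategy iteration} produces strategies $\pi^0,\dots,\pi^T$, where $\pi_2^t$ is an optimal counterstrategy against $\pi_1^t$. Write $v^t$ and $r^t$ for the value and the reduced costs of $\pi^t$, and let $\Delta_t=\max_{a\in\mathcal A_1}r^t_a$. The algorithm stops if $\Delta_t=0$. Otherwise, iteration $t$ obtains $\pi_1^{t+1}$ by switching one state to an action attaining this maximum. Ties, for either player, are broken arbitrarily. On an MDP this is the simplex method with Dantzig's rule.

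\begin{lemma}\label{lem:step}
For $t<T$ we have $v^{t+1}\ge v^t$ and
\[
\one^T(v^{t+1}-v^t)\ge\Delta_t,\qquad \one^T(v^*-v^t)\le\frac{l\Delta_t}{1-\gamma}.
\]
\end{lemma}
\begin{proof}
The vector $(r^t)_{\pi^{t+1}}$ is nonnegative and has an entry $\Delta_t$, so Lemma \ref{lem:basic} gives the first two claims. For $\eta=(\pi_1^*,\pi_2^t)$ we have $v^*\le v^\eta$ and $(r^t)_\eta\le\Delta_t\one$, which gives the third.
\end{proof}

An action is \emph{random} if it has more than one possible successor. Let $k$ be the number of random actions and $p$ the smallest positive entry of $P$, and put
\[
\kappa=\lceil1/p\rceil^k.
\]
A game is \emph{deterministic} if $k=0$, and then $\kappa=1$. Transient states and recurrent classes of a strategy $\pi$ are those of the Markov chain $P_\pi$. In a deterministic game the recurrent classes are the cycles.

\begin{lemma}\label{lem:flux}
The transient states of any strategy have total flux at most $l^2\kappa$. Each recurrent class $C$ has a stationary vector $\mu$, supported on $C$, with $1/\kappa\le\mu(s)\le1$ for all $s\in C$.
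\end{lemma}
\begin{proof}
A simple path in the chain uses each random action at most once, so it has probability at least $1/\kappa$. From any state, a recurrent state is therefore reached within $l$ steps with probability at least $1/\kappa$. The expected time spent in transient states is at most $l\kappa$. Summing over initial states proves the first claim.

For the second, scale the stationary distribution of $C$ so that its largest entry is $1$. Apply $\mu(s')\ge\mu(s)P_\pi(s,s')$ along simple paths from a state attaining this entry.
\end{proof}

\section{Geometrically Converging Sequences}\label{sec:geo}
The general theorem of \cite{jwy} eliminates one action whenever the distance to the equilibrium value has shrunk by a factor $(1-\gamma)^2/l^2$. In this section we show that shrinking by a factor $1/2$ can happen only a limited number of times, whatever $\gamma$ is. A \emph{scale} is an interval $[2^i,2^{i+1})$ with $i\in\mathbb Z$. The first lemma is a version of Goemans's lemma \cite{radzik}.

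\begin{lemma}\label{lem:goemans}
Let $c\in\mathbb R^d$ and let $B\ge2$ be an integer. The positive numbers $y^Tc$ with $y\in\mathbb Z^d$ and $\|y\|_\infty\le B$ meet $\cO(d\log(dB))$ scales.
\end{lemma}
\begin{proof}
List the scales that are met in decreasing order, and choose a number $y_i^Tc$ from every second one, for $i=1,\dots,N$. Each number is less than half of its predecessor, so their $2^N$ subset sums are distinct. The subset sums of the vectors $y_i$ are then distinct too. Hence $2^N\le(2NB+1)^d$, which implies $N=\cO(d\log(dB))$.
\end{proof}

\begin{proposition}\label{prop:scales}
For every real $G$, the positive numbers $G-\one^Tv^\pi$, where $\pi$ ranges over all strategies, meet at most $\Lambda$ scales. Here $\Lambda=\cO(ml^2\log m)$ for deterministic games, and $\Lambda=(m\kappa)^{\cO(1)}$ in general.
\end{proposition}
\begin{proof}
In a deterministic game, the play $a_0,a_1,\dots$ from a state $s$ follows a path of some length $e$ into a cycle of some length $j$, with $e+j\le l$. Thus
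\[
v^\pi(s)=\sum_{i<e}\gamma^ir_{a_i}+\sum_{e\le i<e+j}\frac{\gamma^ir_{a_i}}{1-\gamma^j}.
\]
So $G-\one^Tv^\pi$ is an integer combination of the $\cO(ml^2)$ numbers $G$, $\gamma^ir_a$ and $\gamma^ir_a/(1-\gamma^j)$, with coefficients of absolute value at most $l$. Lemma \ref{lem:goemans} applies.

In general, the Schur complement formula gives
\begin{equation}\label{eq:ratio}
G-\one^Tv^\pi=\det\begin{pmatrix}I-\gamma P_\pi&r_\pi\\ \one^T&G\end{pmatrix}\Big/\det(I-\gamma P_\pi),
\end{equation}
and the denominator is positive. Let $\phi$ range over the ways to select one successor for each random action, and let $q_\phi$ be the product of the selected probabilities. There are at most $\kappa$ selections. By multilinearity in the rows, each determinant in \eqref{eq:ratio} is the $q_\phi$-weighted sum of the corresponding determinants for the deterministic games defined by $\phi$.

For a deterministic game, the numerator expands into at most $B=3^l(l+1)$ signed terms $\gamma^ir_a$ or $\gamma^iG$, with $0\le i\le l$. The denominator expands into at most $B$ signed terms $\gamma^i$. Hence each determinant in \eqref{eq:ratio} is an integer combination, with coefficients bounded by $B$, of at most $\kappa(l+1)(m+1)$ numbers that do not depend on $\pi$. By Lemma \ref{lem:goemans}, the positive numerators and the denominators each meet $(m\kappa)^{\cO(1)}$ scales. Fixing the scales of both leaves two scales for the quotient.
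\end{proof}

\begin{corollary}\label{cor:geo}
Let $K$ be a positive integer and $G$ a real number. Suppose that strategies $\eta^1,\dots,\eta^N$ have positive gaps $D_i=G-\one^Tv^{\eta^i}$ with $D_{i+1}\le(1-1/K)D_i$. Then $N\le K\Lambda$.
\end{corollary}
\begin{proof}
Since $(1-1/K)^K<1/2$, each scale contains at most $K$ of the gaps.
\end{proof}

\section{Strongly Polynomial Complexity per Counterstrategy}\label{sec:upper}
Form the directed graph with an edge from $s$ to $s'$ whenever some action of $s$ can lead to $s'$. By a \emph{component} we mean a strongly connected component of this graph.

\begin{definition}
A state of player 2 is \emph{contested} if its component contains a state of player 1 with at least two actions. The \emph{response} at time $t$ is the restriction of $\pi_2^t$ to the contested states. We write $R$ for the number of distinct responses at times $0,\dots,T$.
\end{definition}

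\begin{theorem}\label{thm:upper}
In any run of the simplex strategy iteration, each response occurs at most $(l\kappa\Lambda+1)(l^2\kappa\Lambda+1)$ times. Consequently
\[
R-1\le T\le R\cdot(m\kappa)^{\cO(1)},
\]
and $T\le R\cdot\cO(m^2l^7\log^2m)$ for deterministic games. These bounds hold for all rewards and all discount factors.
\end{theorem}

We divide the times $0,\dots,T$ into \emph{epochs}. The first starts at time $0$. If an epoch starts at $t_0$, the next starts at the first time $t_1>t_0$ at which some recurrent state of $\pi^{t_1}$ has been switched by player 1 in one of the iterations $t_0,\dots,t_1-1$. If there is no such time, the epoch lasts until $T$.

Player 2 can delay the benefit of a switch by steering the play away from it. The next lemma shows that the benefit is collected once the switched state becomes recurrent, however much later that happens.

\begin{lemma}\label{lem:epochs}
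There are at most $l\kappa\Lambda+1$ epochs.
\end{lemma}
\begin{proof}
Let $t_0<t_1$ be the starts of consecutive epochs. Let $C$ be a recurrent class of $\pi^{t_1}$ containing a state that player 1 switched in one of the iterations $t_0,\dots,t_1-1$. Let $b$ be the last of these iterations in which player 1 switched a state of $C$.

On $C$ the strategies $\pi_1^{t_1}$ and $\pi_1^{b+1}$ agree. Their actions there have reduced cost zero under $\pi^b$, except for one with reduced cost $\Delta_b$. Every action of player 2 has nonnegative reduced cost under $\pi^b$. Take $\mu$ from Lemma \ref{lem:flux}. Using $v^{t_1}\ge v^b$, Lemma \ref{lem:basic}(2) and Lemma \ref{lem:step}, we obtain
\[
\one^T(v^{t_1}-v^b)\ge\mu^T(v^{t_1}-v^b)
=\frac{\mu^T(r^b)_{\pi^{t_1}}}{1-\gamma}
\ge\frac{\Delta_b}{\kappa(1-\gamma)}
\ge\frac{\one^T(v^*-v^b)}{l\kappa}.
\]
Since $v^b\ge v^{t_0}$, it follows that
\[
\one^T(v^*-v^{t_1})\le\Big(1-\frac1{l\kappa}\Big)\one^T(v^*-v^{t_0}).
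\]
The gap is positive at the start of every epoch except possibly the last. Apply Corollary \ref{cor:geo} with $G=\one^Tv^*$.
\end{proof}

\begin{lemma}\label{lem:close}
If $t<u$ belong to the same epoch and have the same response, then
\[
\one^T(v^u-v^t)\le l^2\kappa\Delta_t.
\]
\end{lemma}
\begin{proof}
Consider $\eta=(\pi_1^u,\pi_2^t)$. Since $\pi_2^u$ is an optimal counterstrategy, $v^u\le v^\eta$.

We claim that $\eta$ agrees with $\pi^t$ on every recurrent class $C$ of $\eta$. The class lies within one component. If player 1 has no choice in that component, the claim is immediate. Otherwise all states of player 2 in $C$ are contested, so $\eta$ agrees with $\pi^u$ on $C$. Then $C$ is a recurrent class of $\pi^u$. By the definition of an epoch, player 1 switched no state of $C$ in the iterations $t,\dots,u-1$, and the claim follows.

Thus $(r^t)_\eta$ vanishes at the recurrent states of $\eta$. At the transient states it is at most $\Delta_t$. Lemmas \ref{lem:basic}(2) and \ref{lem:flux} give $\one^T(v^\eta-v^t)\le l^2\kappa\Delta_t$.
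\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $t_1<\dots<t_N$ be the occurrences of one response within one epoch, and put $D_i=\one^T(v^{t_N}-v^{t_i})$. For $i<N$, Lemmas \ref{lem:step} and \ref{lem:close} give $D_i>0$ and
\[
D_{i+1}\le D_i-\Delta_{t_i}\le\Big(1-\frac1{l^2\kappa}\Big)D_i.
\]
By Corollary \ref{cor:geo}, $N-1\le l^2\kappa\Lambda$. Multiplying by the bound of Lemma \ref{lem:epochs} proves the first claim. The others follow from Proposition \ref{prop:scales} and $R\le T+1$.
\end{proof}

\begin{corollary}\label{cor:fpt}
Suppose that $j$ contested states have two actions and the other contested states have one. Suppose also that each of the $k$ random actions is a fair coin, that is, has two equally likely successors. Then the simplex strategy iteration stops within $2^{j+\cO(k)}m^{\cO(1)}$ iterations. It is strongly polynomial, independently of $\gamma$, when $j+k=\cO(\log m)$.
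\end{corollary}
\begin{proof}
We have $R\le2^j$ and $\kappa=2^k$. Each counterstrategy is found by solving an MDP, which takes $(m\kappa)^{\cO(1)}$ pivots by the case $R=1$ of the theorem.
\end{proof}

\begin{remark}
A forward game has no contested state, so $R=1$ for it. In the other direction, \cite[Theorem 3.1]{qy} gives deterministic games with $6n+6$ states, at most two actions per state, and $2^{n+1}-n-2$ iterations. The exponential dependence on $j$ is therefore necessary. By padding these games, $j=\cO(\log m)$ is exactly the range in which the worst case is polynomial.
\end{remark}

\section{Exponential Complexity with Twelve Random Actions}\label{sec:lower}
For a fixed number of random actions, the factor $(m\kappa)^{\cO(1)}$ in Theorem \ref{thm:upper} is polynomial in $m$ and $1/p$. We now show that a power of $1/p$ is unavoidable, even for MDPs.

\begin{theorem}\label{thm:lower}
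For all sufficiently large $n$ there are an MDP and an initial policy with the following properties.
\begin{itemize}
\item There are $24n+13$ states, each with at most three actions. All rewards and probabilities are rationals with $\cO(n)$ bits.
\item Twelve actions have two successors, all others are deterministic, and $p=4^{-n}/10$.
\item For every $\gamma\in[1-2^{-12n},1)$, Dantzig's rule makes at least $2^n$ pivots, however ties are broken.
\end{itemize}
\end{theorem}

We first describe a simple kind of circuit and then an MDP on which Dantzig's rule iterates it.

\begin{definition}
A \emph{threshold tree} is a rooted tree of depth at most $2n$, whose non-root nodes are called \emph{cells}. A cell $c$ has a parent $\pa(c)$, a depth $d(c)$, a positive integer weight $\alpha_c$, an input cell $\inp(c)$ and a threshold $\theta_c\in\mathbb Z+\frac12$. We require $|\theta_c|\le2^{n+1}$, and that the weights on any path from the root sum to at most $2^{n+1}$.

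Given a set $B_t$ of cells, the \emph{label} $f_t(c)$ is the total weight of the cells of $B_t$ on the path from the root to $c$, including $c$. An initial set $B_0$ evolves by
\[
B_{t+1}=\{c: f_t(\inp(c))>\theta_c\}.
\]
The tree \emph{counts} from $B_0$ if some cell $\out$ of depth $2n$ satisfies $f_t(\out)=2^n-1+t$ for $0\le t<2^n$.
\end{definition}

\begin{lemma}\label{lem:count}
There is a threshold tree with $4n$ cells that counts from some $B_0$.
\end{lemma}
\begin{proof}
Take two paths of length $2n$ from the root. For $0\le i<n$, the two cells at depths $2i+1$ and $2i+2$ of a path form its $i$-th pair and have weight $2^i$. We maintain that the labels at depth $2i$ on the two paths are
\[
2^i-1+(t\bmod2^i)\qquad\text{and}\qquad2^i-1-(t\bmod2^i)\qquad(1\le i\le n).
\]
This holds for $t=0$ if $B_0$ contains one cell of each pair.

Let $s=t\bmod2^{i+1}$. A condition $s\ge a$ is a threshold test on the first path's label at depth $2i+2$. A condition $s\le a$ is a threshold test on the second path's label at that depth. Let the $i$-th pair of the first path test $s\ge2^i-1$ and $s\le2^{i+1}-2$, and let the $i$-th pair of the second path test the two negations. The required thresholds have absolute value at most $2^{n+1}$.

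At least one of the first two tests succeeds. Both succeed exactly when the coefficient $e$ of $2^i$ in the binary expansion of $t+1$ is $1$. So at time $t+1$ the two pairs contribute $2^i(1+e)$ and $2^i(1-e)$, as required. Take $\out$ to be the end of the first path.
\end{proof}

Fix any threshold tree that counts, and put
\[
U=4^n,\qquad\eps=\frac1U,\qquad\lambda=\frac1{10U},\qquad\beta=\frac1{U+1},\qquad\delta=\frac1{5U}.
\]
The MDP consists of an absorbing state $\bot$ with reward zero and three identical \emph{modules}, indexed modulo $3$. A module has states $h,g,w,y$, and two \emph{tree states} $z_c,b_c$ for each cell $c$. We call $h$ the \emph{hub} and set $z_{\mathrm{root}}=h$. Superscripts $-$ and $+$ refer to the previous and the next module.

We specify an action by an affine expression in the states. Its constant term is the reward and its coefficients are the transition probabilities.
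\[
\begin{array}{c|l|l}
\text{state}&\text{action}&\text{expression}\\ \hline
z_c&\act{read}&z^-_{\inp(c)}+d(\inp(c))-4U\\
&\act{low}&z_{\pa(c)}-1\\
&\act{high}&b_c\\ \hline
b_c&\act{wait}&g+\eps(\theta_c+\alpha_c)\\
&\act{join}&z_{\pa(c)}-1+\eps\alpha_c\\ \hline
g&\act{rest}&h-2U\\
&\act{track}&(1-\lambda)g+\lambda(h^--4U)\\ \hline
h&\act{open}&h^+-4U\\
&\act{close}&(1-\lambda)h+\lambda w\\ \hline
w&\act{loop}&(1-\beta)\big(z_{\out}+2n-\eps(2^n-1)\big)+\beta y\\ \hline
y&\act{lift}&h^--3U\\
&\act{hold}&(1-\delta)h+\delta\bot
\end{array}
\]
The random actions are \act{track}, \act{close}, \act{loop} and \act{hold}, four in each module.

We analyze the MDP with undiscounted total rewards and introduce $\gamma$ at the end. Every policy that we meet reaches $\bot$ with probability one. The name of a state also denotes its current value. An action \emph{offers} the value of its expression, and its \emph{gain} is its offer minus the value of its state. A pivot is \emph{nearly greedy} if its gain is within $\eps/4$ of the largest gain. Asymptotic notation refers to $n\to\infty$ and is uniform over trees and times. In particular, $\eps$ times any label, weight or threshold is $o(1)$.

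A module \emph{displays} $B_t$ if every $b_c$ uses \act{join}, and $z_c$ uses \act{high} for $c\in B_t$ and \act{low} otherwise. In that case
\begin{equation}\label{eq:display}
z_c=h-d(c)+\eps f_t(c).
\end{equation}
Suppose that \eqref{eq:display} holds for $c=\out$, where $0\le t<2^n$, and that $h$ uses \act{close}. Then $h=w=(1-\beta)(h+\eps t)+\beta y$, and so
\begin{equation}\label{eq:amp}
h=y+t.\qquad\text{If $y$ uses \act{hold}, this gives}\quad h=5Ut.
\end{equation}

This is the mechanism of the construction. The set $B_t$ is stored in choices that are suboptimal by $o(1)$. Dantzig's rule never repairs them, because some action of constant gain is always available. The states $w$ and $y$ amplify one label into the value $5Ut$, which is large enough to make the next module read the stored set.

For $3\le t\le2^n$, let $\sigma^t$ be the following policy.
\[
\begin{array}{c|c|c|c|c}
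\text{module}&\text{displays}&h&y&g\\ \hline
t-1&B_{t-1}&\act{close}&\act{hold}&\act{track}\\
t&B_{t-3}&\act{open}&\act{hold}&\act{rest}\\
t+1&B_{t-2}&\act{close}&\act{hold}&\act{rest}
\end{array}
\]

\begin{lemma}\label{lem:stage}
Let $n$ be large and $3\le t<2^n$. Starting from $\sigma^t$, repeated nearly greedy pivots reach $\sigma^{t+1}$. Until then the largest gain is at least $1/3$. Every policy on the way has values $\cO(U^{3/2})$ and reaches $\bot$ in expected time $\cO(U^3)$ from every state.
\end{lemma}
\begin{proof}
Unmarked states belong to module $t$. Subtract $5U(t-1)$ from all values, including that of $\bot$. This changes no gain. By \eqref{eq:amp}, initially
\[
h^-=0,\qquad h^+=-5U,\qquad h=-9U.
\]
The action \act{hold} always offers the value of its own hub up to $\cO(2^n)=o(U)$.

\medskip\noindent\emph{The other two modules.}
Only two switches will occur outside module $t$. One takes $g^-$ to \act{rest} and raises it to $-2U$. The other takes $h^+$ to \act{open} and raises it to $-4U$. Each has gain at least $U$ until it is made. Before and after these switches, the tree states and the states $w,y$ of both modules have the value of their hub up to $o(U)$.

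In every step below, all values in module $t$ are at most $-3U+o(U)$. Under this condition, every other action outside module $t$ has gain at most $o(1)$, for the following reasons.
\begin{itemize}
\item Exchanging \act{low} and \act{high} gains at most $\eps\alpha_c$.
\item In module $t-1$, the actions \act{read}, \act{open} and \act{lift} offer at most $-7U+o(U)$, and \act{wait} offers at most $-2U+o(1)$. Once $g^-=-2U$, the action \act{track} has negative gain, since it leads towards $h^+-4U\le-8U$.
\item In module $t+1$, the actions \act{read} and \act{lift} offer at most $-6U+o(U)$, and \act{wait} offers $h^+-2U+o(1)$. Since $g^+\ge-7U$, the gain of \act{track} is $\lambda(h-4U-g^+)\le o(1)$. The gain of \act{close} is $\lambda(w^+-h^+)=o(1)$.
\end{itemize}

\noindent\emph{Step 1: reading.}
We claim that the first pivots are the two switches above, the switch of $y$ to \act{lift}, and switches at the states $z_c$, in some order. They continue until those three switches have been made and every $z_c$ uses \act{read}.

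While only such pivots have occurred, we have $h\in\{-9U,-8U\}$ and $g=h-2U$. The tree states lie between $-9U-2n$ and $-4U+o(1)$, and $w\le-4U+o(U)$. So \act{wait} has negative gain, \act{track} has gain at most $0.7$, and \act{close} has gain at most $0.5+o(1)$. The action \act{lift} has gain at least $U$ until it is taken. Afterwards $y=-3U$, and \act{hold} has negative gain.

If $z_c$ does not use \act{read}, its path pays at least $1-o(1)$ before it arrives at the hub or at a state that reads. Hence $z_c\le-4U-1+o(1)$, and \act{read} has gain at least $1-o(1)$ there. So until the step is complete, every nearly greedy pivot is of the listed kind. Each pivot increases the values, so the step ends. At that point
\[
z_c=-4U+\eps f_{t-1}(\inp(c)),\qquad h=-8U,\qquad g=-10U,\qquad y=-3U.
\]
Since $\beta U=1-o(1)$, we also have
\begin{equation}\label{eq:w}
w=-4U+2n+1+o(1).
\end{equation}

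\noindent\emph{Step 2: setting the thresholds.}
Now \act{track} has gain $0.6$ and \act{close} has gain $0.4+o(1)$. No other gain exceeds $o(1)$. So $g$ switches to \act{track} and becomes $-4U$.

Every $b_c$ is at most $-4U-1+o(1)$, so every \act{wait} now has gain at least $1-o(1)$. These switches are made next, and they give
\[
b_c=-4U+\eps(\theta_c+\alpha_c).
\]
They affect no other value, and they raise the gain of \act{high} only to $o(1)$. Then $h$ switches to \act{close} and takes the value \eqref{eq:w}.

\medskip\noindent\emph{Step 3: computing.}
Call the root \emph{attached}, and call a cell $c$ attached if $z_c$ uses \act{low} or \act{high}. At present no cell is attached. We maintain three conditions.
\begin{enumerate}
\item[(i)] If $c$ is attached or $b_c$ uses \act{join}, then $\pa(c)$ is attached.
\item[(ii)] For an attached cell $c$, the state $z_c$ uses \act{high} exactly when $c\in B_t$, and in that case $b_c$ uses \act{join}.
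\item[(iii)] If $b_c$ uses \act{join} and $c$ is not attached, then $c\in B_t$.
\end{enumerate}
They imply \eqref{eq:display} for the attached cells. The hub keeps the value \eqref{eq:w} until $\out$ is attached. From then on $h=-3U+t$, by \eqref{eq:amp}. States that still use \act{read} or \act{wait} keep their values.

Call $c$ \emph{pending} if its parent is attached and either $z_c$ uses \act{read} or $b_c$ uses \act{wait}. For a pending cell put
\[
\Gamma_c=z_{\pa(c)}-1+4U.
\]
Since $d(c)\le2n$, we have $\Gamma_c\ge1-o(1)$. After $\out$ is attached we have $\Gamma_c\ge U-o(U)$. The relevant gains are
\[
\begin{array}{lll}
\act{low}:&\Gamma_c-\eps f_{t-1}(\inp(c))&\text{if $z_c$ uses \act{read}},\\[2pt]
\act{join}:&\Gamma_c-\eps\theta_c&\text{if $b_c$ uses \act{wait}},\\[2pt]
\act{high}:&\Gamma_c-\eps f_{t-1}(\inp(c))+\eps\alpha_c&\text{if $z_c$ uses \act{read} and $b_c$ uses \act{join}}.
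\end{array}
\]

All other actions at tree states have gain at most $o(1)$. Indeed, a state that has left \act{read} or \act{wait} has value at least $-4U+1-o(1)$ and would lose by returning. Below an unattached parent, \act{low} and \act{join} have gain $-1+o(1)$. If $b_c$ uses \act{wait}, then \act{high} offers $-4U+o(1)$. Exchanging \act{low} and \act{high} at an attached cell gains at most $\eps\alpha_c$.

The actions \act{rest} and \act{open} have negative gain. The gain of \act{hold} is $-U+o(U)$ until $\out$ is attached. Afterwards, computed with unshifted values, it is
\begin{equation}\label{eq:hold}
t-\delta\big(5U(t-1)-3U+t\big)=\tfrac85-o(1).
\end{equation}

So while some cell is pending, every nearly greedy pivot is one of the three displayed above. When \act{low} and \act{join} are both available at $c$, their gains differ by at least $\eps/2$. The gain of \act{join} is the larger exactly when $f_{t-1}(\inp(c))>\theta_c$, that is, when $c\in B_t$. In that case $b_c$ moves first, and $z_c$ later takes \act{high}, which beats \act{low} by at least $\eps$. Otherwise $z_c$ moves first and takes \act{low}, and $b_c$ joins later.

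Thus (i)--(iii) are preserved. Each tree state moves once, and at the end the module displays $B_t$.

\medskip\noindent\emph{Step 4: amplifying.}
The only gain that now exceeds $o(1)$ is \eqref{eq:hold}. So $y$ switches to \act{hold}, and the resulting policy is $\sigma^{t+1}$.

\medskip
The largest gain was always at least $0.4-o(1)$, and the unshifted values were $\cO(2^nU)=\cO(U^{3/2})$. It remains to bound the time to reach $\bot$. In each policy above, a module using both \act{close} and \act{hold} displays a set. One lap from its hub back to its hub takes $\cO(U)$ steps in expectation, and each lap ends in $\bot$ with probability $\beta\delta$. The expected time from such a hub is therefore $\cO(U^3)$. Every other state reaches such a hub, or $\bot$, in expected time $\cO(U^2)$. The slowest case is module $t$ after $\out$ is attached, which is left through \act{lift} with probability $\beta$ per lap.
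\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Use the tree of Lemma \ref{lem:count} and start from $\sigma^3$. There are $3(8n+4)+1$ states, and the smallest positive probability is $\lambda$.

Consider a policy occurring in Lemma \ref{lem:stage}. Let $Q$ be its transition matrix without $\bot$, and let $v$ and $v_\gamma$ be its undiscounted and discounted values. Then
\[
v-v_\gamma=(1-\gamma)(I-\gamma Q)^{-1}Qv.
\]
We have $1-\gamma\le U^{-6}$, $\|(I-\gamma Q)^{-1}\|_\infty=\cO(U^3)$ and $\|v\|_\infty=\cO(U^{3/2})$. Hence
\begin{equation}\label{eq:pert}
\|v-v_\gamma\|_\infty=\cO(U^{-3/2})=o(\eps).
\end{equation}
Every discounted reduced cost is thus within $o(\eps)$ of the corresponding gain. So Dantzig's rule does not stop at this policy, and its pivot is nearly greedy. By induction it visits $\sigma^3,\sigma^4,\dots,\sigma^{2^n}$, with at least two pivots between consecutive ones. This makes at least $2(2^n-3)\ge2^n$ pivots.
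\end{proof}

Lemma \ref{lem:stage} allows any further cells next to the counter. The same twelve random actions can therefore drive an arbitrary computation.

\begin{theorem}\label{thm:pspace}
The following problem is PSPACE-complete. Given a discounted MDP with twelve random actions and two policies, decide whether Dantzig's rule, started at the first policy and breaking ties by least index, visits the second.
\end{theorem}
\begin{proof}
The run can be simulated in polynomial space. For hardness, take a polynomial-space Turing machine and an input. We may assume that the machine ends in one of two fixed configurations, accepting or rejecting, and stays there.

One step of the machine is computed by a layered circuit of polynomial size. By carrying each bit together with its complement, we may assume that all gates are AND or OR gates with two inputs. Identify the output layer with the input layer, and initialize each layer with its value on the initial configuration. Now update all gates synchronously. The content of each layer travels around the ring and undergoes one machine step per lap. For a suitable $n$ of polynomial size, the network is stationary by time $2^{n-1}$. Its final state is one of two, and both can be computed in polynomial time.

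Extend the tree of Lemma \ref{lem:count} as follows. For each gate, add a path from the root with two cells of weight $1$. The gate counts as true if the label at the end of its path exceeds $1/2$ for an OR gate, or $3/2$ for an AND gate. Its two cells apply this test to its two inputs. Put both cells into $B_0$ if the gate is initially true, and neither otherwise. The sets $B_t$ then simulate the network. Finally add two cells of depth $1$ and weight $1$. One tests a gate that signals acceptance, and the other tests its complement.

Build the MDP for this tree, with $\gamma=1-2^{-12n}$ and initial policy $\sigma^3$. Let $\sigma$ be the policy that $\sigma^{2^n}$ equals if the network ends in its accepting state. It can be computed in polynomial time, since the counter's part of $B_t$ is given explicitly by $t$. If the machine accepts, the run visits $\sigma$.

If it rejects, the run visits a policy $\sigma^{2^n}$ with the same undiscounted hub values as $\sigma$, but with the labels of the last two cells exchanged. By \eqref{eq:display}, each of the two policies exceeds the other by $\eps$ at some state. The estimate \eqref{eq:pert} holds for both, so their discounted value vectors are incomparable. Values are monotone along the run, and hence the run never visits $\sigma$.
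\end{proof}

\section{Conclusion}
On deterministic games, the theorem of Post and Ye holds for each counterstrategy separately. A run of the simplex strategy iteration is superpolynomial only if the opponent uses superpolynomially many different responses. No such statement holds for chance: twelve biased coins make Dantzig's rule exponential on MDPs and make its path PSPACE-complete to predict.

We have not optimized the polynomial in Theorem \ref{thm:upper}, and we do not know the least number of random actions for which Theorem \ref{thm:lower} holds. Our upper bound does not cover the modified simplex strategy iteration of \cite{jwy} or action-dependent discount factors. Our results also do not decide whether some other algorithm solves all 2-TBSGs in strongly polynomial time.

\begin{thebibliography}{99}
\bibitem{apr} I. Adler, C. Papadimitriou and A. Rubinstein, \emph{On simplex pivoting rules and complexity theory}, IPCO, 2014.

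\bibitem{dm} Y. Disser and N. Mosis, \emph{A unified worst case for classical simplex and policy iteration pivot rules}, arXiv:2309.14034, 2023.

\bibitem{fs} J. Fearnley and R. Savani, \emph{The complexity of the simplex method}, STOC, 2015.

\bibitem{gh} H. Gimbert and F. Horn, \emph{Simple stochastic games with few random vertices are easy to solve}, FoSSaCS, 2008.

\bibitem{hkz} T. D. Hansen, H. Kaplan and U. Zwick, \emph{Dantzig's pivoting rule for shortest paths, deterministic MDPs, and minimum cost to time ratio cycles}, SODA, 2014.

\bibitem{hmz} T. D. Hansen, P. B. Miltersen and U. Zwick, \emph{Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor}, J. ACM 60 (2013).

\bibitem{jwy} Z. Jia, Z. Wen and Y. Ye, \emph{Toward solving 2-TBSG efficiently}, arXiv:1906.03553, 2019.

\bibitem{lxf} T. Lu, H. Xiao and Q. Fang, \emph{A polynomial algorithm for stochastic mean-payoff games with a fixed number of random positions}, arXiv:2611.35463, 2026.

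\bibitem{mei} S. Mei, \emph{Simple strategy-iteration with Dantzig's rule is not strongly polynomial on turn-based deterministic games}, arXiv:2610.27386, 2026.

\bibitem{msy} S. Mei, C. Sun and Y. Ye, \emph{The simple strategy-iteration method is strongly polynomial for the turn-based deterministic forward game}, arXiv:2606.29568, 2026.

\bibitem{postye} I. Post and Y. Ye, \emph{The simplex method is strongly polynomial for deterministic Markov decision processes}, Math. Oper. Res. 40 (2015).

\bibitem{qy} X. Qiao and T. Yao, \emph{A common exponential lower bound for Dantzig and modified simplex in deterministic discounted games}, arXiv:2611.22977, 2026.

\bibitem{radzik} T. Radzik, \emph{Newton's method for fractional combinatorial optimization}, FOCS, 1992.

\bibitem{scherrer} B. Scherrer, \emph{Improved and generalized upper bounds on the complexity of policy iteration}, Math. Oper. Res. 41 (2016).

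\bibitem{shapley} L. S. Shapley, \emph{Stochastic games}, Proc. Natl. Acad. Sci. USA 39 (1953).

\bibitem{ye} Y. Ye, \emph{The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate}, Math. Oper. Res. 36 (2011).
\end{thebibliography}

\end{document}
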